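\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Averages of Capped Cones are no Harder to Minimize than One Cone, until the Cap Reaches the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kesari and Honorio study the hardness of non convex optimization through averages of capped cones $\min(\|x-a\|_1,c)$ with disjoint wells, and an oracle that averages $\ell$ cones per query. We ask what happens when the wells may overlap and the cap grows. We consider arbitrary averages on $[-1,1]^d$, at any fixed small accuracy relative to the cap. For $c\le(1-\delta)d$, we show that the query complexity is $\Theta(d!\,e^c/c^d)$, for every batch size and also for exact answers. This is the cost of finding a single cone. For $c\ge d$, every finite batch size allows a number of queries that depends on neither $d$ nor $\ell$. Exact gradients, however, still need exponentially many queries for every fixed ratio $c/d\in(1,2)$.
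\end{abstract}

\section{Introduction}

Lower bounds for global optimization usually rely on wells that do not touch, so that a query in one well says nothing about the others \cite{NY}. Kesari and Honorio \cite{KH} build such functions by averaging capped cones $x\mapsto\min(\|x-a\|_1,c)$. Their oracle answers each query from a random batch of $\ell$ cones, and their cap $c$ is small enough to keep the wells apart. How many queries does an \emph{arbitrary} average of these cones need, and how does the answer depend on the cap and on the batch size?

Overlap creates a difficulty that a single cone does not have. Exponentially many cones, each of negligible weight, can combine into a deep well far from all their apexes. An averaged answer does not say which cones produced it. Earlier algorithms for sums of clipped convex functions \cite{LJ,BAB} and for modes of kernel density estimates \cite{LLMPT} are given the summands, so they do not face this difficulty. In the oracle model, the only upper bound we know of is the one for all Lipschitz functions, and it turns out to be too large by an exponential factor (see Sections~\ref{sec:lip} and~\ref{sec:explicit}).

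In this work, we determine the complexity up to a constant factor for all caps $c\le(1-\delta)d$, and we find a change of behavior at $c=d$. For $c=\gamma d$ and a fixed small relative accuracy, the number of queries is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $0<\gamma<1$ & $1<\gamma<2$\\
\midrule
any finite batch size & $\Theta\big(\sqrt d\,(e^{\gamma-1}/\gamma)^d\big)$ & $O(1)$\\
exact answers & $\Theta\big(\sqrt d\,(e^{\gamma-1}/\gamma)^d\big)$ & $e^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\end{center}
Below the threshold, neither larger batches nor gradients gain more than a constant factor. Above it, sampling noise of any size removes the exponential cost (see Section~\ref{sec:noise} for earlier separations of this kind).

The main step is a query distribution under which averaged function values can be turned into noisy copies of individual apexes. A constant number of these copies determines an approximate global minimizer. Above the threshold, we show that a constant number of gradient fluctuations span all the directions on which the function depends appreciably.

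\section{Preliminaries}

\subsection{Notation}
The domain is $\D=[-1,1]^d$, and $\Pi:\R^d\to\D$ clips each coordinate to $[-1,1]$. The sign function acts coordinatewise, with $\sgn(0)=0$, and $\I$ denotes an indicator. A standard Laplace vector $Z$ has coordinates $Z_i=\sigma_iE_i$, where the $\sigma_i$ are uniform signs, the $E_i$ are standard exponential variables, and all are independent. We write
\[
M=M(d,c)=\frac{d!\,e^c}{c^d}.
\]
Thus $1/M$ is the probability that a Poisson variable of mean $c$ equals $d$. Throughout, $0<\epsilon\le1/4$ and $0<\delta<1$.

\subsection{Function class of interest}
For a cap $c>0$ and a probability measure $\mu$ on $\D$, let
\[
g_\mu(x)=\int\min(\|x-a\|_1,c)\,\mu(da).
\]
We call the points $a$ \emph{apexes}. The function $g_\mu$ takes values in $[0,c]$ and is $1$-Lipschitz for the $\ell_1$ norm. It is convex on $\D$ if $c\ge2d$, and need not be convex otherwise.

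\subsection{Stochastic first order oracles}
\begin{definition}
When queried at $x\in\D$, the oracle with batch size $\ell<\infty$ draws fresh independent apexes $a_1,\dots,a_\ell$ from $\mu$ and returns
\[
\widehat g=\frac1\ell\sum_{j=1}^\ell\min(\|x-a_j\|_1,c),\qquad
\widehat v=\frac1\ell\sum_{j=1}^\ell\sgn(x-a_j)\,\I(\|x-a_j\|_1<c).
\]
The exact oracle, denoted by $\ell=\infty$, returns the expectations of these two quantities.
\end{definition}

\subsection{Global optimization in the oracle model}
Let $T_\ell(d,c,\epsilon)$ be the least $T$ for which some randomized adaptive method makes at most $T$ queries and outputs $\widehat x\in\D$ with
\[
\E\,g_\mu(\widehat x)-\min_{\D}g_\mu\le\epsilon c\qquad\text{for every }\mu.
\]
Only queries are counted, and arithmetic is exact.

Our methods first build a list of candidates and then choose among them. Median elimination \cite{EMM} finds, with probability $1-\eta$, an $\epsilon$-best of $k$ distributions on $[0,1]$ from $O(k\epsilon^{-2}\log(1/\eta))$ samples. Applying it to $\widehat g/c$ with $\eta=\epsilon$ gives the following.

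\begin{lemma}[\cite{EMM}]\label{lem:select}
Given a finite set $\mathcal S\subset\D$, one can use $O(|\mathcal S|\epsilon^{-2}\log(1/\epsilon))$ function values to output $\widehat x$ with $\E g_\mu(\widehat x)\le\min_{\mathcal S}g_\mu+2\epsilon c$.
\end{lemma}

A grid of $\lceil d/(\epsilon c)\rceil^d$ points comes within $\ell_1$ distance $\epsilon c$ of every point of $\D$. We use it only when $d$ is small.

\section{Problem Formulation}

In this section, we reduce optimization to the construction of a short list. Sections~\ref{sec:hide} to~\ref{sec:decode} treat $c\le(1-\delta)d$, and Section~\ref{sec:span} treats $c\ge d$.

\subsection{Constructing a difficult distribution of apexes}\label{sec:hide}
For $\lambda>0$, define two probability densities on $\R^d$,
\[
p_\lambda(z)=(\lambda/2)^de^{-\lambda\|z\|_1},\qquad
q_\lambda(z)=(1+\lambda)^{-d}(\lambda/2)^de^{-\lambda\|z-\Pi z\|_1}.
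\]
The first is the density of $Z/\lambda$. For $a\in\D$ we have $\|z-a\|_1=\|z-\Pi z\|_1+\|\Pi z-a\|_1$. Hence
\begin{equation}\label{eq:tilt}
q_\lambda(z)=(1+\lambda)^{-d}\,e^{\lambda\|\Pi z-a\|_1}\,p_\lambda(z-a)\qquad\text{for every }a\in\D.
\end{equation}
When $z=a+Z/\lambda$, the exponent $\lambda\|\Pi z-a\|_1$ equals
\begin{equation}\label{eq:S}
S_a(\lambda)=\sum_{i=1}^d\min\big(E_i,\lambda(1-\sigma_ia_i)\big).
\end{equation}
The law of $\Pi z$ under $q_\lambda$ is known from the theory of magnitude, as the normalized weight measure of the $\ell_1$ cube \cite{Leinster,Willerton}. Exponential tilting as in \eqref{eq:tilt} is standard in rate distortion theory \cite{Berger}. We use this law both to hide a cone and to search for cones.

\begin{lemma}\label{lem:hide}
Let $c\le(1-\delta)d$ and $\lambda=d/c-1$. Let $a=\Pi z$ with $z\sim q_\lambda$. Then $\Prob(\|x-a\|_1\le c)\le C_\delta/M$ for every $x\in\D$, where $C_\delta$ depends only on $\delta$.
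\end{lemma}

The proof is in Appendix~\ref{app:hide}.

\subsection{Oracle answers and noisy apexes}
A single value of $\lambda$ does not serve all apexes equally well, so we randomize it. Let
\[
\Lambda=[\lambda_0,\lambda_1],\qquad\lambda_0=\frac{\delta d}{4c},\qquad\lambda_1=\frac{2d}{c}.
\]
A \emph{probe} uses at most one query and proceeds as follows.
\begin{enumerate}
\item Draw $G$ from the Gamma distribution with shape $d+1$ and scale $1$, and put $\lambda=G/c-1$. Discard the probe if $\lambda\notin\Lambda$.
\item Draw $z\sim q_\lambda$, and query $\Pi z$ to obtain $\widehat g$.
\item \emph{Keep} the pair $(\lambda,z)$ with probability $\min\{1,\lambda(c-\widehat g)\}$.
\end{enumerate}
Let $R_a$ be the law of $(\lambda,a+Z/\lambda)$ when $\lambda$ is uniform on $\Lambda$ and independent of $Z$. The next lemma says that some of the kept probes behave like apexes observed through Laplace noise. The method does not know which ones.

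\begin{lemma}\label{lem:probe}
Let $c\le(1-\delta)d$, with $d$ sufficiently large in terms of $\delta$. Fix $\mu$, $\ell\le\infty$ and a Borel set $A$ with $\mu(A)>0$. A probe is kept with probability at most $d/M$. Moreover, a probe can be coupled with an apex $a$ and an event, called being \emph{marked}, so that:
\begin{enumerate}
\item[(i)] every marked probe is kept, and $\Prob(\text{marked})=\mu(A)/(10M)$;
\item[(ii)] given that the probe is marked, $a$ has law $\mu(\cdot\mid A)$, and the conditional law of $(\lambda,z)$ given $a$ is at most $20d\,R_a$ as a measure.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\lambda$ is $(c/M)(1+\lambda)^de^{-\lambda c}$. Put $H_a=\lambda(c-\|\Pi z-a\|_1)$. By \eqref{eq:tilt}, for every $a\in\D$ the joint density of $(\lambda,z)$ on $\Lambda\times\R^d$ can be written as
\begin{equation}\label{eq:joint}
\frac cM\,e^{-H_a}\,p_\lambda(z-a).
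\end{equation}

\emph{The probability of keeping.} Let $a$ be a uniformly chosen member of the oracle's batch. If $\ell=\infty$ or the probe is discarded, let $a$ be an independent draw from $\mu$. Then $a\sim\mu$ is independent of the query, and whenever a query is made,
\begin{equation}\label{eq:latent}
\E\big[(H_a)_+\mid\lambda,z,\widehat g\big]=\lambda(c-\widehat g).
\end{equation}
Since $t_+e^{-t}\le1/e$, equations \eqref{eq:joint} and \eqref{eq:latent} bound the probability of keeping by $c|\Lambda|/(eM)\le d/M$.

\emph{Every apex has a window.} For fixed $a$, let $w(a)$ be the probability that $\lambda\in\Lambda$ and $1\le H_a\le2$. Put $\psi(\lambda)=\lambda c-S_a(\lambda)$, using the same $Z$ for all $\lambda$. By \eqref{eq:joint} and Fubini's theorem,
\[
w(a)\ge\frac{c\,e^{-2}}M\;\E\,\big|\{\lambda\in\Lambda:1\le\psi(\lambda)\le2\}\big|.
\]
The function $S_a$ is continuous and nondecreasing, so $\psi$ is continuous and rises at rate at most $c$. If $\psi(\lambda_0)\le1$ and $\psi(\lambda_1)\ge2$, the set above therefore has measure at least $1/c$.

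We check that both inequalities are likely. First, $\psi(\lambda_1)\ge2d-\sum_iE_i$, which is less than $2$ with probability at most $d/(d-2)^2$. Second,
\[
\E S_a(\lambda)=\sum_i\big(1-e^{-\lambda}\cosh(\lambda a_i)\big)\ge\frac d2(1-e^{-2\lambda})\ge\frac{d\lambda}{1+2\lambda}.
\]
We have $1+2\lambda_0\le(1-\delta/2)d/c$ and $\lambda_0c=\delta d/4$, so $\E S_a(\lambda_0)\ge\lambda_0c+\delta^2d/8$. The variance of $S_a(\lambda_0)$ is at most $2d$. By Chebyshev's inequality, $\psi(\lambda_0)>0$ with probability at most $128/(\delta^4d)$. For large $d$, both inequalities thus hold with probability at least $3/4$, and
\begin{equation}\label{eq:window}
w(a)\ge\frac1{10M}\qquad\text{for every }a\in\D.
\end{equation}

\emph{Marking.} If $a\in A$, $\lambda\in\Lambda$ and $1\le H_a\le2$, mark the probe with probability $1/(10Mw(a))$. Otherwise leave it unmarked. Each $a\in A$ then leads to a mark with probability exactly $1/(10M)$. This gives the probability in (i) and the law of $a$ in (ii). Given $a$ and a mark, \eqref{eq:joint} and \eqref{eq:window} bound the density of $(\lambda,z)$ by $10c\,p_\lambda(z-a)$ on $\Lambda\times\R^d$. Since $10c|\Lambda|\le20d$, this proves (ii).

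\emph{Marked probes can be kept.} Let $\pi=\Prob(\text{marked}\mid\lambda,z,\widehat g)$. A mark requires $H_a\ge1$, so Markov's inequality and \eqref{eq:latent} give $\pi\le\alpha:=\min\{1,\lambda(c-\widehat g)\}$. Keep every marked probe, and keep an unmarked one with probability $(\alpha-\pi)/(1-\pi)$. Given $(\lambda,z,\widehat g)$, the probe is kept with probability exactly $\alpha$, as Step 3 prescribes.
\end{proof}

\subsection{A few noisy apexes locate a minimizer}\label{sec:decode}
Set
\[
n=\lceil10^5(\delta\epsilon)^{-4}\rceil,\qquad h=\epsilon c/d,\qquad\varphi(t)=\sqrt{t^2+h^2},\qquad u_\lambda=\varphi-\lambda^{-2}\varphi''.
\]
The function $u_\lambda$ is the classical correction for Laplace noise \cite{SC}. The \emph{decoding} of $n$ pairs $(\lambda_j,z_j)$ is the point $\widehat y\in\D$ whose $i$-th coordinate is the smallest minimizer of
\[
t\mapsto\frac1n\sum_{j=1}^nu_{\lambda_j}(z_{ji}-t),\qquad t\in[-1,1].
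\]

\begin{lemma}\label{lem:decode}
Let $d$ be sufficiently large in terms of $\epsilon$ and $\delta$. Let $y$ minimize $g_\mu$, put $A=\{a\in\D:\|y-a\|_1<c\}$, and suppose $\mu(A)>0$. Let $(a_j,\lambda_j,z_j)$, $j\le n$, be independent triples, each distributed as in Lemma~\ref{lem:probe}(ii). Then their decoding satisfies $\E g_\mu(\widehat y)\le g_\mu(y)+17\epsilon c$.
\end{lemma}

The proof is in Appendix~\ref{app:decode}. The method knows neither $A$ nor the marks, so it will decode every $n$-element subset of the kept probes. Enumerating the subsets of a small sample is a familiar device in clustering \cite{KSS}.

\subsection{Gradient noise spans the relevant directions}\label{sec:span}
When $c\ge d$, a uniformly random query lies within the cap of any given apex at least half of the time. The contributions of different apexes may cancel in the mean gradient. They cannot cancel in its second moment.

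\begin{lemma}\label{lem:span}
Let $c\ge d\ge\epsilon^{-2}$, $\ell<\infty$ and $k=\lceil\epsilon^{-6}\rceil$. From $2k$ queries, one can construct a set $\mathcal S\subset\D$ such that $|\mathcal S|\le(3/\epsilon)^{2k}$ and
\[
\E\min_{\mathcal S}g_\mu\le\min_\D g_\mu+18\epsilon d.
\]
\end{lemma}

The proof is in Appendix~\ref{app:span}. It finds a subspace of bounded dimension and searches a net in it, in the spirit of Frieze and Kannan \cite{FK}.

\section{Main Theorem and Proof}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/4$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] There are constants $\kappa(\delta)>0$ and $C(\epsilon,\delta)$ such that, for all $d\ge1$, $0<c\le(1-\delta)d$ and $1\le\ell\le\infty$,
\[
\kappa(\delta)\,\frac{d!\,e^c}{c^d}\le T_\ell(d,c,\epsilon)\le C(\epsilon,\delta)\,\frac{d!\,e^c}{c^d}.
\]
The lower bound holds for a single cone, and the upper bound uses only function values. For $d\ge d_0(\epsilon,\delta)$, one can take $C=O(\delta^{-4}\epsilon^{-5})$.
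\item[(b)] For all $d\ge1$, $c\ge d$ and $1\le\ell<\infty$,
\[
T_\ell(d,c,\epsilon)\le\exp\big(O(\epsilon^{-6}\log(1/\epsilon))\big),
\]
where the implied constant is universal.
\item[(c)] If $d<c<2d$ and $\epsilon\le(2d-c)/(4c)$, then
\[
T_\infty(d,c,\epsilon)\ge\frac14\exp\Big(\frac{(c-d)^2}{2d}\Big)-1.
\]
This holds for averages of two cones.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, it suffices to obtain expected error at most $21\epsilon c$ and then replace $\epsilon$ by $\epsilon/21$.

\medskip
\emph{Lower bound in (a).} Let $\mu$ be a point mass at the random apex $a$ of Lemma~\ref{lem:hide}. Run a method with $T$ queries against the constant answer $(c,0)$. Its queries and its output are at most $T+1$ points, all independent of $a$. If every one of them is at distance more than $c$ from $a$, the true run is identical and has error $c$. The expected error is therefore at least $c\,(1-(T+1)C_\delta/M)$. Hence $T+1\ge3M/(4C_\delta)$.

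Also $T\ge1$. Indeed, every point is at distance more than $c$ from one of the apexes $\pm(1,\dots,1)$, so a method without queries has expected error at least $c/2$ on one of them. Thus $T\ge3M/(8C_\delta)$.

\medskip
\emph{Upper bound in (a).} If $d<d_0(\epsilon,\delta)$, apply Lemma~\ref{lem:select} to the grid. Its size is at most $(2d/(\epsilon c))^d\le(2e/\epsilon)^{d_0}M$.

Suppose that $d\ge d_0$, and take $n$ from Section~\ref{sec:decode}. Put
\[
N=\lceil20nM/\epsilon\rceil,\qquad K=21nd/\epsilon^2.
\]
Make $N$ independent probes. If fewer than $n$ or more than $K$ are kept, output any point. Otherwise let $\mathcal S$ contain the decodings of all $n$-element subsets of the kept probes, and apply Lemma~\ref{lem:select} to $\mathcal S$.

With $\gamma=c/d$, we have $M\ge e^{(\gamma-1-\log\gamma)d}\ge e^{\delta^2d/2}$. For $d_0$ large enough, this gives $|\mathcal S|\le K^n\le M$. The total number of queries is $O(\delta^{-4}\epsilon^{-5}M)$.

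It remains to bound the error. Take $y$ and $A$ as in Lemma~\ref{lem:decode}. If $\mu(A)<\epsilon$, then $g_\mu(y)\ge(1-\epsilon)c$, and every output has error at most $\epsilon c$. Suppose instead that $\mu(A)\ge\epsilon$. Extend the probes to an infinite independent sequence, each coupled as in Lemma~\ref{lem:probe}.

The number of marks among the first $N$ probes is binomial with mean at least $2n$. By Chebyshev's inequality, it is less than $n$ with probability at most $2/n\le\epsilon$. The number of kept probes has mean at most $Nd/M\le21nd/\epsilon$, so it exceeds $K$ with probability at most $\epsilon$. Outside these two events, $\mathcal S$ contains the decoding of the first $n$ marked probes. Those probes are independent and distributed as in Lemma~\ref{lem:probe}(ii). By Lemmas~\ref{lem:decode} and~\ref{lem:select}, the expected error is at most $2\epsilon c+17\epsilon c+2\epsilon c=21\epsilon c$.

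\medskip
\emph{Part (b).} If $d<\epsilon^{-2}$, the grid has at most $\lceil1/\epsilon\rceil^{1/\epsilon^2}$ points. Otherwise use the list from Lemma~\ref{lem:span}. In both cases, Lemma~\ref{lem:select} gives expected error at most $20\epsilon c$ with the stated number of queries.

\medskip
\emph{Part (c).} Let $s$ be uniform on $\{-1,1\}^d$, and let $\mu$ give mass $1/2$ to each of $s$ and $-s$. For $x\in\D$ we have $\|x\mp s\|_1=d\mp\langle x,s\rangle$. If $|\langle x,s\rangle|<c-d$, neither cone is capped at $x$. The exact oracle then returns
\[
\Big(d,\ \tfrac12\sgn(x-\mathbf 1)+\tfrac12\sgn(x+\mathbf 1)\Big),\qquad\mathbf 1=(1,\dots,1),
\]
which does not depend on $s$. Since $g_\mu(s)=c/2$, such a point has error at least $d-c/2$.

By Hoeffding's inequality, each fixed $x\in\D$ has $|\langle x,s\rangle|\ge c-d$ with probability at most $2e^{-(c-d)^2/(2d)}$. Run the method against the displayed answers, as in the lower bound of (a). Its expected error is at least
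\[
(d-c/2)\big(1-2(T+1)e^{-(c-d)^2/(2d)}\big).
\]
Since $\epsilon c\le(d-c/2)/2$, the claim follows.
\end{proof}

The table in the introduction follows from Stirling's formula, with the grid supplying the upper bound $e^{O(d)}$ for exact answers.

\section{Discussion}

\subsection{Comparison with disjoint wells \cite{KH}}
After rescaling by a factor of two, the functions of \cite{KH} belong to our class. Their apexes lie in $\{\pm1\}^d\cup\{\pm1/2\}^d$, and their cap is $1/4$. The wells are disjoint and each has weight at most $2^{-d}$, so each function varies by at most $c\,2^{-d}$. The bound stated there is $\Omega(2^d/(\ell\epsilon^2))$, for an absolute error $\epsilon$ summed over a set of guessed minimizers. We do not use that bound.

Theorem~\ref{thm:main} concerns one output point and a constant relative accuracy. At the cap $1/4$ it gives $\Theta(4^dd!)$ for the whole class, with no gain from $\ell$. The coin oracle of \cite{KH} samples its batch without replacement. Our upper bound in (a) covers that oracle too, since Lemma~\ref{lem:probe} needs only that a uniformly chosen member of the batch has law $\mu$.

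\subsection{Comparison with Lipschitz optimization \cite{NY}}\label{sec:lip}
The lower bound in (a) is the classical hidden well argument, with a sharper distribution for the well. A uniformly placed apex and a volume estimate give only $d!/c^d$. That bound becomes trivial at about $c=d/e$, while the problem remains exponentially hard for every fixed $c/d<1$.

The upper bound cannot follow from the Lipschitz property alone. Let $\epsilon<1/4$. The $1$-Lipschitz functions with values in $[0,c]$ include the cones with cap $4\epsilon c$. By (a), minimizing these to error $\epsilon c$ takes at least $\kappa(\delta)M(d,4\epsilon c)$ queries. The ratio
\[
\frac{M(d,4\epsilon c)}{M(d,c)}=(4\epsilon)^{-d}e^{-(1-4\epsilon)c}
\]
grows exponentially in $d$. For averages of cones with a common cap, the accuracy affects only the constant factor.

\subsection{Comparison with explicit sums \cite{LJ,BAB,LLMPT}}\label{sec:explicit}
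Liu and Jiang \cite{LJ} minimize sums of truncated convex functions exactly in low dimension. Barratt, Angeris and Boyd \cite{BAB} give heuristics for such sums. Lee, Li, Musco, Phillips and Tai \cite{LLMPT} approximate the mode of a Gaussian kernel density estimate by sampling and dimension reduction. These works take the summands as input and measure computation. Here the apexes are hidden, and Lemma~\ref{lem:probe} is what recovers usable samples from averaged values.

\subsection{Comparison with earlier benefits of noise \cite{ACKL,AKMSS}}\label{sec:noise}
It is known that sampled gradients can carry more information than averaged ones. Amir, Carmon, Koren and Livni \cite{ACKL} show that full batch methods can need $\Omega(\epsilon^{-4})$ steps to generalize on convex problems, against $O(\epsilon^{-2})$ for stochastic gradient descent. Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS} construct differentiable models on which sufficiently precise minibatch gradients simulate any learner with access to samples. Their simulation extracts individual samples from batches through queries that they design.

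In parts (b) and (c), the loss is fixed, and the lower bound holds for exact answers of unlimited precision. The separation is between $O(1)$ and $e^{\Omega(d)}$ queries, uniformly over all finite batch sizes. Two features of the model matter. Part (b) reads fluctuations of order $\ell^{-1/2}$, so the precision it needs grows with $\ell$. Part (c) uses the requirement that queries lie in the domain.

\section{Conclusion}
For $c\le(1-\delta)d$, minimizing an arbitrary average of capped cones costs, up to a constant factor, as much as finding one cone. For $c\ge d$, the cost is bounded for every finite batch size, while exact gradients remain exponentially expensive for $c/d\in(1,2)$. We have not determined the complexity when $c/d$ tends to $1$ from below, nor the complexity for exact answers at $c=d$. The base of the exponential in (c) and the optimal dependence on $\epsilon$ also remain open.

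\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
Apply \eqref{eq:tilt} with $x$ in place of $a$, and write $S=S_x(\lambda)$. Then
\[
\Prob(\|x-a\|_1\le c)=(1+\lambda)^{-d}e^{\lambda c}\;\E\big[e^{-(\lambda c-S)}\,\I(S\le\lambda c)\big].
\]
The prefactor equals $(c/d)^de^{d-c}=d!\,(e/d)^d/M$, which is at most $e\sqrt d/M$.

The summands of $S$ in \eqref{eq:S} are independent. The $i$-th lies between $0$ and $E_i$, so its third absolute central moment is bounded by a universal constant. With probability at least $1/2$, we have $\lambda(1-\sigma_ix_i)\ge\lambda\ge\delta$. Conditioning on $\sigma_i$ shows that each summand has variance at least $\frac12\operatorname{Var}(\min(E_1,\delta))>0$.

By the Berry--Esseen inequality for independent summands, $S$ falls in any given interval of length one with probability at most $C'_\delta/\sqrt d$. The expectation above is therefore at most $(C'_\delta/\sqrt d)\sum_{j\ge0}e^{-j}$. Multiplying the two bounds proves the lemma.\qed

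\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}
\emph{Step 1: a maximal inequality.} Let $X_1,\dots,X_n$ be independent random $C^1$ functions on $\R$, with $\E X_j(t)=0$ for all $t$ and $|X_j(+\infty)|+\int|X_j'|\le B_j$. We claim that
\begin{equation}\label{eq:max}
\E\sup_t\Big|\sum_jX_j(t)\Big|\le4\Big(\sum_j\E B_j^2\Big)^{1/2}.
\end{equation}
Symmetrize with independent signs $\tau_j$, at the cost of a factor $2$, and condition on the $X_j$ and $B_j$. Since $X_j(t)=X_j(+\infty)-\int_t^\infty X_j'$, we can write $X_j(t)=\E[\omega_j\I(t<\theta_j)]$ for independent random pairs with $|\omega_j|\le B_j$ and $\theta_j\in(-\infty,+\infty]$. By Jensen's inequality, it suffices to bound $\E\sup_t|\sum_j\tau_j\omega_j\I(t<\theta_j)|$. Given the pairs, order the terms by decreasing $\theta_j$. The supremum is at most the largest absolute partial sum. Doob's inequality bounds its mean by $2(\sum_jB_j^2)^{1/2}$, which proves \eqref{eq:max}.

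\medskip
\emph{Step 2: removing the noise.} Define
\[
X_{ji}(t)=u_{\lambda_j}(z_{ji}-t)-\varphi(a_{ji}-t),\qquad\zeta_i=\sup_t\Big|\frac1n\sum_jX_{ji}(t)\Big|.
\]
Fix $a_1,\dots,a_n$. Suppose first that $(\lambda_j,z_j)\sim R_{a_j}$ independently, and condition on the $\lambda_j$. Then $z_{ji}=a_{ji}+Z_{ji}/\lambda_j$, and the $\zeta_i$ are independent.

Two integrations by parts give $\E u_\lambda(t+Z_1/\lambda)=\varphi(t)$, so $\E X_{ji}(t)=0$. The function $t\mapsto\varphi(z_{ji}-t)-\varphi(a_{ji}-t)$ is monotone, with limits $\pm(z_{ji}-a_{ji})$. The function $\varphi''$ is unimodal, has maximum $1/h$, and vanishes at infinity. Since $1/\lambda_j\le4c/(\delta d)$,
\[
|X_{ji}(+\infty)|+\int|X_{ji}'|\le\frac{3|Z_{ji}|}{\lambda_j}+\frac2{\lambda_j^2h}\le b\,(1+|Z_{ji}|),\qquad b=\frac{32c}{\delta^2\epsilon d}.
\]
As $\E(1+|Z_{ji}|)^2=5$, inequality \eqref{eq:max} and the choice of $n$ give $\E\zeta_i\le9b/\sqrt n\le h$.

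Also $\zeta_i\le\frac bn\sum_j(1+|Z_{ji}|)$, so $\E e^{\zeta_i/(2b)}\le2\sqrt e$ by Jensen's inequality. Bernstein's inequality for sub-exponential variables now gives
\[
\Prob\Big(\sum_i\zeta_i>2dh\Big)\le e^{-\beta d},
\]
where $\beta>0$ depends only on $h/b=\delta^2\epsilon^2/32$.

Given $a_1,\dots,a_n$, the actual law of the pairs is at most $(20d)^n$ times the law just considered. Since $dh=\epsilon c$, for large $d$ the actual law satisfies
\begin{equation}\label{eq:zeta}
\Prob\Big(\sum_i\zeta_i>2\epsilon c\Big)\le(20d)^ne^{-\beta d}\le\epsilon.
\end{equation}

\medskip
\emph{Step 3: from the sample to the measure.} Let $\nu=\mu(\cdot\mid A)$, and put
\[
F_i(t)=\int|t-a_i|\,\nu(da),\qquad\widehat F_i(t)=\frac1n\sum_j|t-a_{ji}|,\qquad\eta_i=2\zeta_i+h.
\]
The definition of $\widehat y$ and the bounds $|t|\le\varphi(t)\le|t|+h$ give $\widehat F_i(\widehat y_i)\le\widehat F_i(y_i)+\eta_i$. By the triangle inequality,
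\[
|\widehat y_i-y_i|\le\widehat F_i(\widehat y_i)+\widehat F_i(y_i)\le2\widehat F_i(y_i)+\eta_i.
\]
Let $\Delta_i\le1$ be the supremum distance between the empirical distribution function of $a_{1i},\dots,a_{ni}$ and the true one. The function $F_i-\widehat F_i$ is $2\Delta_i$-Lipschitz. Therefore
\begin{equation}\label{eq:excess}
F_i(\widehat y_i)-F_i(y_i)\le\eta_i+2\Delta_i|\widehat y_i-y_i|\le3\eta_i+4\Delta_i\widehat F_i(y_i).
\end{equation}
For $m$ independent samples, the supremum distance exceeds $t$ with probability at most $2e^{-2mt^2}$ \cite{Massart}. Applying this to the $n-1$ samples other than $a_j$ gives $\E[\Delta_i\mid a_j]\le3/\sqrt n$. By the definition of $A$, we have $\sum_iF_i(y_i)\le c$. Hence
\begin{equation}\label{eq:dkw}
\E\sum_i4\Delta_i\widehat F_i(y_i)\le\frac{12}{\sqrt n}\sum_iF_i(y_i)\le\epsilon c.
\end{equation}

\medskip
\emph{Step 4: restoring the cap.} For every $x\in\D$,
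\[
g_\mu(x)\le\mu(A)\sum_iF_i(x_i)+c\,(1-\mu(A)),
\]
with equality at $x=y$. Thus $g_\mu(\widehat y)-g_\mu(y)$ is at most the sum over $i$ of the right side of \eqref{eq:excess}, and it is always at most $c$. Outside the event in \eqref{eq:zeta}, we have $3\sum_i\eta_i\le15\epsilon c$. Together with \eqref{eq:zeta} and \eqref{eq:dkw}, this bounds the expected error by $17\epsilon c$.\qed

\subsection{Proof of Lemma~\ref{lem:span}}\label{app:span}
\emph{Step 1: distances as inner products.} Divide $[-1,1]$ into $m=\lceil1/\epsilon\rceil$ equal intervals $I_1,\dots,I_m$. For $x\in\D$, define the linear map $J_x:\R^d\to\R^{dm}$ by
\[
(J_xv)_{i,r}=\sqrt{m/d}\;v_i\,\I(x_i\in I_r).
\]
Then $\|J_xv\|_2^2\le m$ whenever $\|v\|_\infty\le1$. For $x$ uniform on $\D$, let $\Psi(a)=\E_xJ_x\sgn(x-a)$. Its $(i,r)$ entry is $(dm)^{-1/2}$ times the average of $\sgn(t-a_i)$ over $t\in I_r$. In particular, $\|\Psi(a)\|_2\le1$.

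The average of $\sgn(t-y_i)\sgn(t-a_i)$ over $[-1,1]$ is $1-|y_i-a_i|$. On a single interval $I_r$, the average of this product equals the product of the averages unless both $y_i$ and $a_i$ are interior to $I_r$. In that case they differ by at most one. Consequently,
\[
\big|\langle\Psi(y),\Psi(a)\rangle-(1-\|y-a\|_1/d)\big|\le1/m.
\]
Capping is $1$-Lipschitz, so for all $y,y'\in\D$,
\begin{equation}\label{eq:feature}
|g_\mu(y)-g_\mu(y')|\le d\Big(2\epsilon+\E_{a\sim\mu}\big|\langle\Psi(y)-\Psi(y'),\Psi(a)\rangle\big|\Big).
\end{equation}

\medskip
\emph{Step 2: the second moment of one gradient.} Let $x$ be uniform on $\D$, let $a\sim\mu$ be independent of $x$, and put
\[
\xi=J_x\sgn(x-a)\,\I(\|x-a\|_1<c).
\]
For $s,t\in[-1,1]$ we have $|s-t|\le1-st$, so $\|x-a\|_1\le d-\langle x,a\rangle$. For fixed $a$, the variable $\langle x,a\rangle$ is symmetric, and $\|x-a\|_1$ has no atoms. Since $c\ge d$, it follows that $\Prob(\|x-a\|_1<c\mid a)\ge1/2$.

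Let $u$ be a unit vector. Given $a$, the variable $\langle u,J_x\sgn(x-a)\rangle$ has mean $\langle u,\Psi(a)\rangle$. It is a sum of independent terms, the $i$-th having second moment $\frac1d\sum_ru_{i,r}^2$. Its variance is thus at most $1/d$. Using $(s+t)^2\ge s^2/2-t^2$, we obtain
\begin{equation}\label{eq:second}
\E\langle u,\xi\rangle^2\ge\tfrac14\,\E_{a\sim\mu}\langle u,\Psi(a)\rangle^2-1/d.
\end{equation}

\medskip
\emph{Step 3: two queries at the same point.} Query a uniform point $x$ twice, obtaining gradients $\widehat v$ and $\widehat v'$. Put
\[
U=J_x\widehat v,\qquad V=\sqrt{\ell/2}\;J_x(\widehat v-\widehat v').
\]
Given $x$, the vector $U$ has the same mean as $\xi$, and $\E[VV^\top\mid x]$ is the conditional covariance of $\xi$. Therefore
\[
\Gamma:=\E[UU^\top+VV^\top]\succeq\E\,\xi\xi^\top.
\]
Given $x$, we can write $V=(2\ell)^{-1/2}\sum_{j\le\ell}D_j$, with the $D_j$ independent and centered and $\|D_j\|_2^2\le4m$. The expansion of $\E\|\sum_jD_j\|_2^4$ has at most $3\ell^2$ nonzero terms, each at most $16m^2$. So $\E\|V\|_2^4\le12m^2$ for every finite $\ell$. Also $\|U\|_2^2\le m$, and thus $\E\|UU^\top+VV^\top\|_F^2\le26m^2$.

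Repeat this experiment $k$ times independently. Let $\widehat\Gamma$ be the empirical version of $\Gamma$, and let $W$ be the span of the $2k$ vectors obtained. Then $\eta=\|\widehat\Gamma-\Gamma\|_F$ satisfies
\[
\E\eta\le6m/\sqrt k\le12\epsilon^2.
\]
Every unit vector $u\perp W$ has $u^\top\widehat\Gamma u=0$, and hence $u^\top\Gamma u\le\eta$. By \eqref{eq:second},
\begin{equation}\label{eq:perp}
\E_{a\sim\mu}\langle u,\Psi(a)\rangle^2\le4(\eta+1/d)\qquad\text{for all unit }u\perp W.
\end{equation}

\medskip
\emph{Step 4: the list.} Let $P$ be the orthogonal projection onto $W$. Choose a maximal set $\mathcal S\subset\D$ whose images under $P\Psi$ are at pairwise distance more than $\epsilon$. These images lie in a unit ball of dimension at most $2k$, so $|\mathcal S|\le(3/\epsilon)^{2k}$.

Let $y$ minimize $g_\mu$. By maximality, some $y'\in\mathcal S$ has $\|P(\Psi(y)-\Psi(y'))\|_2\le\epsilon$. The component of $\Psi(y)-\Psi(y')$ orthogonal to $W$ has norm at most $2$. Equations \eqref{eq:feature} and \eqref{eq:perp} give
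\[
g_\mu(y')-g_\mu(y)\le d\big(3\epsilon+4\sqrt{\eta+1/d}\big).
\]
Since $1/d\le\epsilon^2$, the right side has expectation at most $(3+4\sqrt{13})\epsilon d\le18\epsilon d$.\qed

\end{document}
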